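# SHARP MIXING THRESHOLDS FOR THE ASYMPTOTIC NORMALITY OF SPATIAL SUMS AND FUNCTIONAL KERNEL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stationary random field on $\mathbb Z^N$ whose strong mixing coefficient, between two sets of $u\le w$ sites at distance $D$, is at most $Cu^aw^bD^{-\theta}$. For all $a,b\ge0$ we find the critical value of $\theta$ for the central limit theorem. We also find it for the asymptotic normality of kernel density estimates in a semi-metric space, under the minimal bandwidth condition. Normality holds above these values, and we construct counterexamples below them.

**Key Words:** Central limit theorem; Strong mixing; Random field; Kernel density estimation; Functional data.

## 1. Introduction

Inference for lattice data rests on the central limit theorem for dependent fields; see Doukhan (1994) and Guyon (1995). In space, a useful mixing condition must let the dependence between two sets of sites grow with their sizes. The usual conditions bound the strong mixing coefficient of two sets of $u\le w$ sites at distance $D$ by a multiple of $u^aw^bD^{-\theta}$. The choices $(a,b)=(1,0)$ and $(0,\beta)$ have been standard in nonparametric spatial statistics since Tran (1990). Our aim is to determine how large $\theta$ must be.

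The theory is well developed for $b=0$, where the dependence between one site and an infinite set is controlled. Following Bolthausen (1982), Dedecker (1998) obtained the central limit theorem under $p$ moments for $\theta>Np/(p-2)$. This exponent is optimal for sequences (Davydov (1973)), and Liu and Austern (2022) give rates of convergence. For $a=b=0$ no rate is needed (Bradley (1992, 1993)).

For $b>0$, sufficient conditions appear in Takahata (1983), Nahapetian (1991) and Lahiri (2003), among others. Bolthausen's argument then asks for $\theta>N(2b+1)$. Bernstein's blocks, combined with fourth moments, ask for $\theta>N\max(2,a+b)$ even for bounded fields. We know of no published result identifying the necessary dependence on $a$ and $b$.

For kernel density estimates of finite-dimensional fields, Tran (1990) proved asymptotic normality, and El Machkouri (2011) reached the minimal bandwidth condition when $b=0$. Basse, Dabo-Niang and Diop (2008) bounded the variance for functional data, but did not treat normality. The minimal bandwidth condition is essential in their setting. For Wiener measure, the bias bound for a Lipschitz density is a negative power of $\log n$. To make it negligible, the expected number of observations in the ball must grow no faster than a power of $\log n$.

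We show that the critical exponent for sums with $p$ moments, $2<p\le\infty$, is

$$\theta_1(p)=N\max\Big\{b+\min(a,\tfrac12),\ \min(a+b,1)\,\frac p{p-2}\Big\},\tag{1}$$

where $p/(p-2)=1$ if $p=\infty$. For kernel estimates with local dependency exponent $\varepsilon\in(0,1]$, it is

$$\theta_2(\varepsilon)=N\max\Big\{b+\min(a,1),\ \min(a+b,1)\Big(1+\frac1\varepsilon\Big)\Big\}.\tag{2}$$

The main idea is that an unusually large block sum can be detected from a small random sample of its sites, to which the mixing condition applies cheaply. The sampling is in the spirit of Maurey's empirical method. When $a+b<1$ we combine it with the replication device of Bradley (1993). One counterexample uses the classical mechanism of rare long clusters. The other acts on infinitely many scales while preserving low-order moments, an idea used without mixing rates by Bradley and Pruss (2009).

Section 2 gives the notation and assumptions. Section 3 states the preliminary results and Section 4 the theorems. The proofs are in Section 5.

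## 2. Spatial density estimator

Let $(X_{\mathbf i},\mathbf i\in\mathbb Z^N)$, $N\ge1$, be a strictly stationary field with values in a separable semi-metric space $(\mathcal E,d)$. It is observed on $\mathcal I_{\mathbf n}=\prod_k\{1,\dots,n_k\}$, which has $n=n_1\cdots n_N$ sites. Limits are taken as $\min n_k\to\infty$ with the ratios $n_j/n_k$ bounded. The volume of a cube is its number of sites. The letters $c,C$ denote positive constants that may change from line to line.

When $X_{\mathbf i}$ has a density $f$ with respect to a measure $\mu$, we estimate it by

$$f_{\mathbf n}(x)=\frac1{n\nu_{\mathbf n}}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}K_{\mathbf n}(d(X_{\mathbf i},x)),\qquad K_{\mathbf n}\ge0,\quad\nu_{\mathbf n}>0 .$$

The naive estimator $f^1_{\mathbf n}$ uses the indicator of the closed ball $B(x,r_{\mathbf n})$, with $\nu_{\mathbf n}=\mu(B(x,r_{\mathbf n}))$.

### 2.1. General assumptions

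Fix $x$. Put $Z_{\mathbf i}=K_{\mathbf n}(d(X_{\mathbf i},x))/\nu_{\mathbf n}$ and $M_{\mathbf n}=\sup_yK_{\mathbf n}(d(y,x))/\nu_{\mathbf n}$.

- $H_1$: $EZ_{\mathbf 0}$ is bounded.
- $H_2$: $M_{\mathbf n}\to\infty$ and $n/M_{\mathbf n}\to\infty$.
- $H_3$: $EZ_{\mathbf 0}^2/M_{\mathbf n}\to\tau^2$.

For the naive estimator these hold, with $\tau^2=f(x)$, if $f$ is continuous at $x$, $r_{\mathbf n}\to0$, $\nu_{\mathbf n}\to0$ and $n\nu_{\mathbf n}\to\infty$.

### 2.2. Dependency conditions

**2.2.1. Mixing condition.** Let $\mathcal F_A=\sigma(X_{\mathbf i},\mathbf i\in A)$. Let $\alpha(A,B)$ be the supremum of $|P(F\cap G)-P(F)P(G)|$ over $F\in\mathcal F_A$ and $G\in\mathcal F_B$. We assume that, for some $a,b\ge0$, $\theta>0$ and all disjoint finite sets,

$$\alpha(A,B)\le C\min(|A|,|B|)^a\max(|A|,|B|)^b\operatorname{dist}(A,B)^{-\theta}.\tag{3}$$

**2.2.2. Local dependency condition.** For kernel estimates we also assume that, for some $\varepsilon\in(0,1]$,

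$$EZ_{\mathbf i}Z_{\mathbf j}\le CM_{\mathbf n}^{1-\varepsilon},\qquad\mathbf i\ne\mathbf j.\tag{4}$$

This is the condition of Basse *et al.* (2008), read as an upper bound. For the naive estimator it says that two observations both fall in the ball with probability $O(\nu_{\mathbf n}^{1+\varepsilon})$. Uniformly bounded joint densities give $\varepsilon=1$.

## 3. Preliminary results

Write
$$\kappa=\theta/N,\qquad\beta=a+b,\qquad\kappa'=\kappa/\min(\beta,1).$$
We suppose $\beta>0$. This loses nothing, since $b$ may be increased slightly and (1), (2) are continuous in $b$.

The first lemma collects results of Davydov (1968), von Bahr and Esseen (1965) and McLeish (1974).

**Lemma 1.** *(i) If $F$ is $\mathcal F_A$-measurable, $G$ is $\mathcal F_B$-measurable and $1/r+1/r'<1$, then $|\operatorname{cov}(F,G)|\le C\alpha(A,B)^{1-1/r-1/r'}\|F\|_r\|G\|_{r'}$.*

*(ii) Martingale differences satisfy $E|\sum d_k|^r\le2\sum E|d_k|^r$ for $1\le r\le2$.*

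*(iii) For an array of martingale differences, suppose that $\max_k|d_k|$ is bounded in $L^2$ and tends to $0$ in probability, and that $\sum d_k^2\to1$ in probability. Then $\sum d_k\Rightarrow\mathcal N(0,1)$.*

**Lemma 2.** *Let $F,G$ be bounded functions of two sets of at most $u$ sites at distance $D$. For every integer $R\ge1$,*
$$|\operatorname{cov}(F,G)|\le C\big((Ru)^\beta D^{-\theta}\big)^{1/2}\Big(\|F\|_2^2+\|G\|_2^2+\frac{\|F\|_\infty^2+\|G\|_\infty^2}R\Big).$$

Now let $\zeta_{\mathbf i}=z(X_{\mathbf i})$, where $0\le z\le1$ and $E\zeta_{\mathbf i}\le\pi\le1$. Put
$$\xi_{\mathbf i}=\zeta_{\mathbf i}-E\zeta_{\mathbf i},\qquad S_A=\sum_{\mathbf i\in A}\xi_{\mathbf i},\qquad T_A=\sum_{\mathbf i\in A}\zeta_{\mathbf i}.$$
We treat a dense and a sparse situation together.

- **(D)** The function $z$ is fixed, $\pi=1$, and $\theta>\theta_1(\infty)$.
- **(S)** Both $z$ and $\pi$ depend on $\mathbf n$, with $\pi\to0$, $n\pi\to\infty$ and $E\zeta_{\mathbf i}\zeta_{\mathbf j}\le C\pi^{1+\varepsilon}$ for $\mathbf i\ne\mathbf j$. Moreover $\theta>\theta_2(\varepsilon)$.

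Thus $\kappa'>1$ in (D), and $\kappa'>1+1/\varepsilon\ge2$ in (S). The constants below do not depend on $z,\pi,t$ or the sets of sites. The next lemma is the main tool.

**Lemma 3.** *Suppose $\kappa'>1$. Let $|A|,|B|\le t$, $\operatorname{dist}(A,B)\ge c_0t^{1/N}$ and $s=(1+t\pi)^{1/2}$. For each $\rho>0$ there is $c>0$, independent of $c_0$, such that every 1-Lipschitz $g$ satisfies*
$$|\operatorname{cov}(S_A,g(S_B))|\le Ct^{-c}(ES_A^2+ES_B^2)+Ct^\rho e,$$
*where $e$ is any one of*
$$e_1=t^{2-\kappa'}\ \ (\text{if }\beta<1),\qquad e_2=t^{-\kappa}(s^2t^\beta+t^2),\qquad e_3=t^{1-\kappa}(st^b+t).$$

**Lemma 4.** *Let $1<\lambda<\kappa'$, and let $A$ lie in a cube of volume $t$.*

*(i) $ES_A^2\le Ct\pi^{1-1/\lambda}$.*

*(ii) If $z$ is fixed, $ES_{\mathcal I_{\mathbf n}}^2/n$ has a finite limit $\sigma^2$. Also $ES_{\Lambda}^2=o(n)$ for $\Lambda\subset\mathcal I_{\mathbf n}$ with $|\Lambda|=o(n)$.*

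*(iii) In (S), there is $c_1>0$ such that $\big|ES_A^2-|A|E\xi_{\mathbf 0}^2\big|\le Ct\pi^{1+c_1}$. Consequently,*
$$\sum_{\mathbf i\ne\mathbf j\in A}E\zeta_{\mathbf i}\zeta_{\mathbf j}\le(t\pi)^2+Ct\pi^{1+c_1}.\tag{5}$$

In particular, $ES_A^2\le Ct\pi$ in both (D) and (S).

**Lemma 5.** *In (D) or (S), there is $\eta\in(0,1)$ with the following properties, for $A$ in a cube of volume $t$.*

*(i) If $B$ lies in the same cube, $\operatorname{dist}(A,B)\ge c_0t^{1/N}$ and $g$ is 1-Lipschitz, then*
$$|\operatorname{cov}(S_A,g(S_B))|\le C(c_0)\,t^{-\eta}(1+t\pi).$$

*(ii) If $|B|\le2t^{1+\eta}$ and $\operatorname{dist}(A,B)^N\ge t^{1-\eta}$, then*
$$\|E(S_A\mid\mathcal F_B)\|_1\le Ct^{-\eta}(1+t\pi)^{1/2}.$$

Set $\delta=\min(\eta/8,c_1)$, taking $c_1=1$ in (D). Put $q=2+\delta$ and $\bar t=\pi^{\delta-1}$. Then
$$(t\pi)^{-1}\le t^{2\delta}\qquad\text{for }t\ge\bar t.\tag{6}$$

**Lemma 6.** *In (D) or (S), let $A$ lie in a cube of volume $t$. Then*
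$$E|S_A|^q\le Ct\pi\quad\text{if }t\le2^N\bar t,\qquad E|S_A|^q\le Ct^{\delta^2}(t\pi)^{q/2}\quad\text{if }t\ge\bar t.$$

## 4. Asymptotic normality results

The first theorem concerns sums.

**Theorem 1.** *Let $Y_{\mathbf i}=h(X_{\mathbf i})$ be real, centered and in $L^p$, with $2<p\le\infty$. If (3) holds with $\theta>\theta_1(p)$, then $n^{-1}\operatorname{Var}\sum_{\mathcal I_{\mathbf n}}Y_{\mathbf i}$ has a finite limit $\sigma^2$, and*
$$n^{-1/2}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}Y_{\mathbf i}\Rightarrow\mathcal N(0,\sigma^2).$$

The second shows that the kernel estimate has the same limit as for independent data.

**Theorem 2.** *If $H_1$–$H_3$, (3) and (4) hold with $\theta>\theta_2(\varepsilon)$, then $(n/M_{\mathbf n})\operatorname{Var}f_{\mathbf n}(x)\to\tau^2$, and*
$$(n/M_{\mathbf n})^{1/2}\big(f_{\mathbf n}(x)-Ef_{\mathbf n}(x)\big)\Rightarrow\mathcal N(0,\tau^2).$$

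For the naive estimator, suppose also that $f(x)>0$ and $n\nu_{\mathbf n}\sup_{B(x,r_{\mathbf n})}|f-f(x)|^2\to0$. Slutsky's lemma then gives
$$\big(n\nu_{\mathbf n}/f^1_{\mathbf n}(x)\big)^{1/2}\big(f^1_{\mathbf n}(x)-f(x)\big)\Rightarrow\mathcal N(0,1),$$
and hence confidence intervals for $f(x)$.

The third theorem shows that neither exponent can be lowered.

**Theorem 3.** *Let $N\ge1$ and $a,b\ge0$.*

*(i) If $0<\theta<\theta_1(p)$, there is a stationary real field in $L^p$ that satisfies (3) and violates the conclusion of Theorem 1.*

*(ii) If $0<\theta<\theta_2(\varepsilon)$, there is a stationary field in $[0,1]$ satisfying (3) with the following properties. Its Lebesgue density is bounded, and is continuous and positive at $0$. It satisfies $P(X_{\mathbf i}\le r,X_{\mathbf j}\le r)\le Cr^{1+\varepsilon}$ for all $r>0$ and $\mathbf i\ne\mathbf j$. Yet $f^1_{\mathbf n}(0)$ violates the conclusion of Theorem 2 for some radii with $r_{\mathbf n}\to0$ and $nr_{\mathbf n}\to\infty$.*

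*In both cases, no other centering and scaling gives a nondegenerate normal limit.*

For the usual size factors, the thresholds are as follows.

| Size factor in (3) | $\theta_1/N$ | $\theta_2/N$ |
|---|---|---|
| $\min(u,w)$ | $p/(p-2)$ | $1+1/\varepsilon$ |
| $(u+w+1)^\beta$, $\beta\le1$ | $\beta p/(p-2)$ | $\beta(1+1/\varepsilon)$ |
| $(u+w+1)^\beta$, $\beta\ge1$ | $\max\{\beta,\ p/(p-2)\}$ | $\max\{\beta,\ 1+1/\varepsilon\}$ |
| $uw$ | $\max\{3/2,\ p/(p-2)\}$ | $1+1/\varepsilon$ |

**Remark 1.** Basse *et al.* (2008) state mean square consistency for $\theta>2N$ and any $\varepsilon\in(0,1)$. With their local condition read as (4), a larger exponent is needed. For $(a,b)=(1,0)$ and $2N<\theta<N(1+1/\varepsilon)$, the mean square error can be unbounded although $r_{\mathbf n}\to0$ and $n\nu_{\mathbf n}\to\infty$. This is proved with Theorem 3.

### 4.1. Conclusion

The two terms in (1) and (2) correspond to two separate obstacles to normality. One is a collective distortion of large blocks, which is almost invisible on small sets of sites. The other is the presence of rare clusters, which inflate the variance. Theorems 1 and 2 show that, at the level of exponents, there is no further obstacle. We do not treat the boundary cases $\theta=\theta_1$ and $\theta=\theta_2$.

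## 5. Appendix

**Proof of Lemma 2.** Center $F$ and $G$, and let $(F_r,G_r)$, $r\le R$, be widely separated translates of $(F,G)$. The sums $\sum F_r$ and $\sum G_r$ depend on two sets of at most $Ru$ sites at distance $D$. By Lemma 1(i),
$$\Big|\operatorname{cov}\Big(\sum F_r,\sum G_r\Big)\Big|\le C\big((Ru)^\beta D^{-\theta}\big)^{1/2}\Big\|\sum F_r\Big\|_4\Big\|\sum G_r\Big\|_4 .$$
Let the separations tend to infinity. By (3), the joint moments converge to those of independent copies of $(F,G)$. The left side tends to $R|\operatorname{cov}(F,G)|$. The limit of $\|\sum F_r\|_4^4$ is at most $3R^2\|F\|_2^4+R\|F\|_2^2\|F\|_\infty^2$, and similarly for $G$. Divide by $R$. □

**Proof of Lemma 3.** Assume $g(0)=0$. Fix a small $\gamma>0$ with $1+2\gamma<\kappa'$, and put $W=ES_A^2+ES_B^2+t^{-\kappa'}$.

*Step 1: levels.* Let $x_k=2^ks$, $k\ge0$, stopping at the first value that is at least $t$. There are $O(\log2t)$ levels, all in $[s,2t]$. Let $[y]_k$ be the projection of $y$ on $[-x_k,x_k]$, and set
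$$g_0(y)=g([y]_0),\qquad g_k(y)=g([y]_k)-g([y]_{k-1}).$$
Then $g=\sum g_k$ on $[-t,t]$. Each $g_k$ is 1-Lipschitz and satisfies $|g_k(y)|\le\min(|y|,x_k)$. For $k\ge1$ it vanishes on $[-x_k/2,x_k/2]$. Let $h_k$ be the corresponding pieces of the identity function.

*Step 2: sampling.* Define the nonincreasing function
$$u(x)=\big\lceil t^{1+\gamma}(t\pi+x)/x^2\big\rceil .$$
For $k\ge1$, write $x=x_k$ and $u=u(x)$. Draw $J_1,\dots,J_u$ uniformly from $B$, independently of each other and of the field, and put
$$S_B^k=\frac{|B|}u\sum_{r\le u}\zeta_{J_r}-|B|E\zeta_{\mathbf 0}.$$
Put $S_B^0=S_B$. Since $u(s)\ge t$, each $S_B^k$ involves at most $u(x_k)$ sites. Define $S_A^k$ likewise, using independent draws.

Let $k\ge1$. Given the field, $S_B^k$ has mean $S_B$, its random summands lie in $[0,t^{-\gamma}x]$, and its variance is at most
$$\frac{tT_B}u\le t^{-\gamma}x^2\,\frac{t\pi+|S_B|}{t\pi+x}.$$
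If $|S_B|>x/4$, this is at most $16t^{-\gamma}S_B^2$. If $|S_B|\le x/4$, it is at most $t^{-\gamma}x^2$, and $g_k(S_B)=0$. In that case Bernstein's inequality shows that $g_k(S_B^k)=0$ except with probability at most $2\exp(-t^\gamma/40)$. Therefore
$$\|g_k(S_B^k)-g_k(S_B)\|_2^2\le Ct^{-\gamma}W.\tag{7}$$
The same bound holds for $h_k$ and $A$. Replacing sums by sampled sums in any covariance below thus costs at most $Ct^{-\gamma/2}W$.

On $[s,2t]$ we have $u(x)\le Ct^\gamma(ts^2/x^2+t/x)$. A power of $x$ is largest at an endpoint, and $s^2\le2t$. Hence, with $u=u(x)$,
$$x^2u\le Ct^{2+\gamma},\qquad x^2u^\beta\le Ct^{\beta\gamma}(s^2t^\beta+t^2),\qquad xu^b\le Ct^{b\gamma}(st^b+t).\tag{8}$$

*Step 3: the bound $e_3$.* Condition on the draws and apply Lemma 1(i) to each site of $A$ separately. This gives
$$|\operatorname{cov}(S_A,g_k(S_B^k))|\le Ct\,x_k\,u(x_k)^bt^{-\kappa}\le Ct^{b\gamma}e_3 .$$

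*Step 4: the bounds $e_1$ and $e_2$.* Consider $\operatorname{cov}(h_k(S_A),g_l(S_B))$. If $x_k>t^\gamma x_l$, then $|h_k(y)|\le2y^2/x_k$, so its absolute value is at most
$$2x_lE|h_k(S_A)|\le4t^{-\gamma}W.$$
The case $x_l>t^\gamma x_k$ is symmetric.

Otherwise let $x=\min(x_k,x_l)$ and $u=u(x)$. The variables $h_k(S_A^k)$ and $g_l(S_B^l)$ are bounded by $t^\gamma x$, and each involves at most $u$ sites. Since the two samples are independent, their covariance is the average of their covariance given the draws. By Lemma 1(i) and (8), its absolute value is at most
$$Ct^{2\gamma}x^2u^\beta t^{-\kappa}\le Ct^{(2+\beta)\gamma}e_2.$$

If $\beta<1$, apply Lemma 2 instead, with $R=\lceil t^{\kappa'-\gamma}/u\rceil$. Since $u\le Ct^{1+\gamma}$, we have $Ru\le Ct^{\kappa'-\gamma}$. Averaging over the draws and using (7) and (8), we obtain the bound
$$Ct^{-\beta\gamma/2}\big(W+t^{3\gamma-\kappa'}x^2u\big)\le Ct^{-\beta\gamma/2}W+Ct^{4\gamma}e_1.$$

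Finally, sum over the levels, note that $t^{-\kappa'}\le e$, and take $\gamma$ small in terms of $\rho$. □

**Proof of Lemma 4.** For $L$ a power of two, write $\mathbf i\sim_L\mathbf j$ if the dyadic cubes of side $L$ containing these sites are equal or adjacent, diagonal adjacency included. The pairs related by $\sim_{2L}$ but not by $\sim_L$ form a disjoint union of products $P\times P'$ of dyadic cubes of side $L$. We call these products the *pairs of scale $L$*. They satisfy $L\le\operatorname{dist}(P,P')\le CL$, and each $P$ has at most $6^N$ partners.

For $B\subset P$ and $B'\subset P'$,
$$|ES_BS_{B'}|\le CL^{-c}(ES_B^2+ES_{B'}^2)+CL^{N(2-\lambda)}.\tag{9}$$
If $\beta\ge1$, this follows from (3) for single sites. If $\beta<1$, it follows from Lemma 3 with $e_1$.

Fix a power of two $\ell$, and let $v_\ell=\sum_{\|\mathbf i\|_\infty<2\ell}|E\xi_{\mathbf 0}\xi_{\mathbf i}|$. Let $V(L)$ be the supremum of $ES_B^2/L^N$ over subsets $B$ of cubes of side $L$. Split $B\times B$ into the pairs related by $\sim_\ell$ and the pairs of scales $L'\ge\ell$. By (9),
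$$V(L)\le v_\ell+C\sum_{\ell\le L'<L}\big(L'^{-c}V(L')+L'^{N(1-\lambda)}\big),$$
where $L'$ runs over powers of two. Since $\prod_{L'}(1+CL'^{-c})<\infty$, the discrete Gronwall inequality yields
$$V:=\sup_LV(L)\le C\big(v_\ell+\ell^{N(1-\lambda)}\big).\tag{10}$$
The same splitting gives
$$\Big|ES_A^2-\sum_{\mathbf i,\mathbf j\in A,\ \mathbf i\sim_\ell\mathbf j}E\xi_{\mathbf i}\xi_{\mathbf j}\Big|\le Ct\big(\ell^{-c}V+\ell^{N(1-\lambda)}\big).\tag{11}$$
Both bounds hold for every $\ell$.

(i) Use $v_\ell\le C\ell^N\pi$ in (10), with $\ell^N\asymp\pi^{-1/\lambda}$.

(ii) By (i), $V\le C$. For $A=\mathcal I_{\mathbf n}$ and fixed $\ell$, the sum in (11), divided by $n$, has a limit $\sigma_\ell^2$, because $\sim_\ell$ is periodic. Letting $\ell\to\infty$ shows that $\sigma^2$ exists and that $\sigma^2_\ell\to\sigma^2$. For $A=\Lambda$, the sum in (11) is $o(n)$, which gives the second assertion.

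(iii) Choose $1+1/\varepsilon<\lambda<\kappa'$ and $\ell^N\asymp\pi^{-(1+\varepsilon)/\lambda}$. Off the diagonal, $|E\xi_{\mathbf i}\xi_{\mathbf j}|\le C\pi^{1+\varepsilon}$. Moreover,
$$\ell^N\pi^{1+\varepsilon}\asymp\ell^{N(1-\lambda)}\asymp\pi^{(1+\varepsilon)(1-1/\lambda)},$$
and the last exponent exceeds $1$. So (10) gives $V\le C\pi$, and (11) gives the result. □

**Proof of Lemma 5.** There are three cases: $\beta<1$; $1\le\beta<\kappa$; and $1<\kappa\le\beta$. In the first two, $\kappa>\beta$. In the third, the definitions (1) and (2) force $\kappa>b+1/2$ in (D), and $\kappa>b+1$ in (S).

(i) Apply Lemma 3 with $e_1,e_2,e_3$ in the respective cases. In (D) we have $s^2\asymp t$ and $\kappa'>1$. In (S) we have $s\ge1$ and $\kappa'>2$. In every case it follows that $e\le Ct^{-c}s^2$. Take $\rho$ small and use $ES_A^2+ES_B^2\le Ct\pi$.

(ii) The norm equals $\operatorname{cov}(S_A,G)$ for an $\mathcal F_B$-measurable sign $G$. If $\kappa>\beta$, then $\alpha(A,B)\le Ct^{-2\eta}$ for small $\eta$, and we apply Lemma 1(i) with $r=2$, $r'=\infty$. In the third case, treating the sites of $A$ separately gives the bound $Ct^{1+b(1+\eta)-\kappa(1-\eta)}$. For small $\eta$, this is at most $Ct^{1/2-\eta}$ in (D), and at most $Ct^{-\eta}$ in (S). □

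**Proof of Lemma 6.** In (D) the first bound is trivial. In (S), note that $T_A>2$ implies $\sum_A\zeta_{\mathbf i}^2\le T_A^2/2$. Hence
$$T_A^q\le4T_A+2t^\delta\sum_{\mathbf i\ne\mathbf j\in A}\zeta_{\mathbf i}\zeta_{\mathbf j}.$$
For $t\le2^N\bar t$, we have $t^\delta\le C\pi^{-\delta}$ and $t\pi\le C\pi^\delta$. Then (5) and $\delta\le c_1$ give $ET_A^q\le Ct\pi$. The first bound follows by centering.

For the second bound, let $H(L)$ be the supremum of $E|S_A|^q$ over subsets of cubes of side $L$. Divide a cube of volume $t=(mL)^N\ge\bar t$ into $m^N$ cubes of side $L$. Color these by parity with $2^N$ colors, so that cubes of the same color are at distance at least $L$.

Let $A_1,A_2,\dots$ be the parts of $A$ of one color, and put $R_k=S_{A_1}+\dots+S_{A_k}$. With $G(y)=y|y|^\delta$, Taylor's formula gives
$$|y+y'|^q\le|y|^q+qG(y)y'+3|y|^\delta y'^2+3|y'|^q.$$
The function $G$ is $2t^\delta$-Lipschitz on $[-t,t]$. By Lemma 5(i), (6) and $4\delta\le\eta$,
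$$|ES_{A_k}G(R_{k-1})|\le C_mt^{\delta-\eta}(1+t\pi)\le C_m(t\pi)^{q/2}.$$
By Hölder's inequality, $W=\max_kE|R_k|^q$ therefore satisfies
$$W\le3m^N\big(W^{\delta/q}H(L)^{2/q}+H(L)\big)+C_m(t\pi)^{q/2}.$$
Solving for $W$ and adding the colors, we get
$$H(mL)\le C'm^{Nq/2}H(L)+C_m(t\pi)^{q/2},$$
where $C'$ does not depend on $m$.

Choose $m$ with $C'm^{-N\delta^2}\le1/2$, and put $\tilde H(L)=H(L)L^{-N\delta^2}(L^N\pi)^{-q/2}$. Then $\tilde H(mL)\le\tilde H(L)/2+C$. At $L=\lceil\bar t^{1/N}\rceil$, the first bound and (6) give $\tilde H(L)\le C$. Induction and the monotonicity of $H$ finish the proof. □

**Proof of Theorems 1 and 2.** We first prove that, in (D) or (S),
$$(n\pi)^{-1/2}S_{\mathcal I_{\mathbf n}}\Rightarrow\mathcal N(0,\sigma^2).\tag{12}$$
In (S), we suppose here that $E\zeta_{\mathbf 0}^2/\pi\to\sigma^2$. By Lemma 4 the variances converge to $\sigma^2$, so we may assume $\sigma^2>0$.

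*Step 1: reduction to a martingale.* Let $L_*$ be the least power of two such that $t_*=L_*^N$ satisfies $t_*^{1+\eta}\ge n$. From each dyadic cube of side $L_*$, remove the sites within distance $L_*^{1-\eta}$ of its complement. Intersect what remains with $\mathcal I_{\mathbf n}$, and call the nonempty sets obtained $A_1,A_2,\dots$.

There are at most $Cn/t_*\asymp t_*^\eta$ such sets. They omit $o(n)$ sites, whose sum has variance $o(n\pi)$ by Lemma 4. Let $\mathcal G_k=\mathcal F_{A_1\cup\dots\cup A_k}$. By Lemma 5(ii),
$$\sum_k\|E(S_{A_k}\mid\mathcal G_{k-1})\|_1\le C(1+t_*\pi)^{1/2}=o\big((n\pi)^{1/2}\big).\tag{13}$$
By Lemma 6,
$$(n\pi)^{-q/2}\sum_kE|S_{A_k}|^q\le C(n\pi)^{-\delta/2}+Ct_*^{\delta^2-\eta\delta/2}\to0.$$
Also $\sum_kES_{A_k}^2\le Cn\pi$. In view of (13), Lemma 1(iii), applied to the normalized differences $S_{A_k}-E(S_{A_k}\mid\mathcal G_{k-1})$, reduces (12) to
$$\frac Q{n\pi}\to\sigma^2\ \text{ in probability},\qquad Q=\sum_kS_{A_k}^2.\tag{14}$$

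*Step 2: distant pairs.* Let $Q_L$ be the contribution to $Q$ of the pairs of scale $L$. It vanishes unless $L<L_*$. We claim that
$$\|Q_L\|_1\le Cn\pi\,t^{-\delta\eta/12}\qquad\text{if }t=L^N\ge\bar t.\tag{15}$$

The variable $Q_L/(t\pi)$ is a sum of at most $Cn/t$ terms $D=S_AS_B/(t\pi)$, where $A,B$ lie in the two cubes of a pair of scale $L$. Divide the terms into boundedly many classes, so that within a class the sets $A\cup B$ are at mutual distance at least $L$. Divide each class into groups of $m=\lfloor t^{\eta/2}\rfloor$ terms, with possibly one smaller group. Since $n/t\ge cm$, there are at most $Cn/(tm)$ groups.

Order the terms of a group as $D_1,D_2,\dots$, and let $\mathcal H_r$ be generated by the sites of the first $r$ terms. Then $\|E(D_r\mid\mathcal H_{r-1})\|_1=E(D_rG)$ for an $\mathcal H_{r-1}$-measurable sign $G$.

Split this expectation according to whether $|S_B|\le t^{\eta/2}(t\pi)^{1/2}$. For the first part, condition on $B$ and the earlier sites, of which there are at most $2mt$ in all. Lemma 5(ii) and (6) bound this part by $Ct^{\delta-\eta/2}$. By Lemma 6, the second part is at most
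$$t^{-\eta\delta/2}(t\pi)^{-q/2}E|S_A||S_B|^{1+\delta}\le Ct^{\delta^2-\eta\delta/2}.$$

Lemma 6 also gives $E|D_r|^{q/2}\le Ct^{\delta^2}$. So Lemma 1(ii) yields
$$\Big\|\sum_r\big(D_r-E(D_r\mid\mathcal H_{r-1})\big)\Big\|_1\le C(mt^{\delta^2})^{2/q}\le Cm\,t^{-(\delta/q)(\eta/2-2\delta)}.$$
Since $\delta\le\eta/8$, the sum over each group has $L^1$ norm at most $Cmt^{-\delta\eta/12}$. This proves (15).

*Step 3: close pairs.* Write $Q=U_\ell+\sum_{L\ge\ell}Q_L$, where $U_\ell$ collects the pairs related by $\sim_\ell$.

In (D), fix $\ell$. Then $EU_\ell/n\to\sigma_\ell^2$. The variable $U_\ell$ is a sum of $O(n)$ bounded terms, each involving at most two nearby sites, so (3) gives $\operatorname{Var}U_\ell=o(n^2)$. Letting $\ell\to\infty$ and using (15) proves (14).

In (S), let $\ell$ be the least power of two with $\ell^N\ge\bar t$. Then $\ell\to\infty$ and $\ell^N=o(n)$. By (15), $\sum_{L\ge\ell}\|Q_L\|_1=o(n\pi)$. Next, $E|\xi_{\mathbf i}\xi_{\mathbf j}|\le E\zeta_{\mathbf i}\zeta_{\mathbf j}+3\pi^2$. Applying (5) to cubes of side $3\ell$, we find that the off-diagonal part of $U_\ell$ has $L^1$ norm at most
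$$Cn\pi(\bar t\pi+\pi^{c_1})=o(n\pi).$$
The diagonal part differs from $\sum_k\sum_{A_k}\zeta_{\mathbf i}^2$ by $O(n\pi^2)$ in $L^1$. This last sum has mean $(\sigma^2+o(1))n\pi$. Its variance is $O(n\pi)$, by Lemma 4(iii) applied to $z^2$. This proves (14), and hence (12).

*Step 4: the theorems.* Theorem 2 is situation (S) with $\zeta_{\mathbf i}=Z_{\mathbf i}/M_{\mathbf n}$ and $\pi$ a constant multiple of $1/M_{\mathbf n}$.

For bounded $Y_{\mathbf i}$, Theorem 1 is situation (D) after an affine change. For $p<\infty$, choose $p/(p-2)<\lambda<\kappa'$. Apply Lemma 4(i), with $\pi\le C2^{-kp}$, to the positive and negative parts of $2^{-k-1}Y_{\mathbf i}\mathbf 1\{2^k<|Y_{\mathbf i}|\le2^{k+1}\}$. We obtain
$$\Big(\frac1n\operatorname{Var}\sum_{\mathcal I_{\mathbf n}}Y_{\mathbf i}\mathbf 1\{|Y_{\mathbf i}|>2^{k_0}\}\Big)^{1/2}\le C\sum_{k\ge k_0}2^{k(1-p(1-1/\lambda)/2)}.$$
This tends to $0$ as $k_0\to\infty$, uniformly in $\mathbf n$. Both conclusions therefore pass from the truncated fields to $(Y_{\mathbf i})$. □

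**Proof of Theorem 3.** Let $a'=\min(a,1/2)$ in (i), and $a'=\min(a,1)$ in (ii). Part A below applies when $\kappa$ is smaller than the second term of the maximum in (1) or (2). Otherwise $\min(\beta,1)\le\kappa<a'+b\le\beta$. This forces $a'+b>1$ and $b>0$, and Part B applies.

Both parts use even integers $L_j\ge2L_{j-1}$ and volumes $t_j=L_j^N$. Each $L_j$ is chosen sufficiently large in terms of $j$ and the earlier choices.

**Part A: rare clusters.** Put $q_j=t_j^{-\kappa'}$. Independently for all sites and all $j\ge1$, place a cube of side $L_j$ at the site with probability $q_j/t_j$. Let $\mathcal C_j$ be the union of the cubes of level $j$, so that $P(\mathbf i\in\mathcal C_j)\le q_j$. Let $(U_{\mathbf i})$ be further independent variables, uniform on $[0,1]$.

Consider a field whose value at $\mathbf i$ is a function of $U_{\mathbf i}$ and of the levels covering $\mathbf i$. Let $|A|\le|B|$ and $D=\operatorname{dist}(A,B)$. A cube of diameter at least $D$ meets $A$ with probability at most $C|A|D^{-N\kappa'}$. The field on $A$, computed without such cubes, is independent of the field on $B$. Hence
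$$\alpha(A,B)\le C\min(1,|A|D^{-N\kappa'})\le C\big(|A|D^{-N\kappa'}\big)^{\min(\beta,1)},$$
which implies (3).

Observe the field on a cube of volume $n^{(j)}\sim t_j/q_j$. With probability tending to one, no cube of level above $j$ meets this window, and the cubes of level $j$ that meet it are disjoint and lie inside it. Their number converges in law to Poisson$(1)$.

For (i), let $h_j=2^{-j}q_j^{-1/p}$ and $Y_{\mathbf i}=\sum_jh_j\mathbf 1\{\mathbf i\in\mathcal C_j\}$. Then $\|Y_{\mathbf i}\|_p\le1$. The levels below $j$ have finite range, so their sum over the window has variance at most $C_jn^{(j)}$, with $C_j$ independent of $L_j$. On the other hand,
$$(h_jt_j)^2/n^{(j)}\sim4^{-j}t_j^{1-\kappa'(1-2/p)},$$
and the exponent of $t_j$ is positive. So the window sum, suitably centered and divided by $h_jt_j\gg(n^{(j)})^{1/2}$, converges to Poisson$(1)$.

For (ii), put $\pi_0=1$ and $\pi_j=(2^jq_j)^{1/(1+\varepsilon)}$, which we may take to decrease to $0$. Let $J_{\mathbf i}$ be the highest level covering $\mathbf i$, or $0$ if there is none, and set $X_{\mathbf i}=\pi_{J_{\mathbf i}}U_{\mathbf i}$. The density is
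$$f(y)=\sum_{j\ge0}P(J_{\mathbf 0}=j)\,\pi_j^{-1}\mathbf 1\{y\le\pi_j\}.$$
Since $q_j/\pi_j\le2^{-j}$, it is bounded, and it is continuous and positive at $0$. Conditioning on the cubes and using the Cauchy–Schwarz inequality gives
$$P(X_{\mathbf i}\le r,X_{\mathbf j}\le r)\le E\min(1,r/\pi_{J_{\mathbf 0}})^2\le r^{1+\varepsilon}E\pi_{J_{\mathbf 0}}^{-1-\varepsilon}\le2r^{1+\varepsilon}.$$

Take $r_{\mathbf n}=\pi_j$ for $n^{(j)}\le n<n^{(j+1)}$. Then $nr_{\mathbf n}\to\infty$. Count the observations in $[0,\pi_j]$ in the $j$th window. With only the levels below $j$, this count has variance at most $C_jn^{(j)}\pi_j$. Each cube of level $j$ adds $t_j(1+o_P(1))$ to it. Moreover,
$$\frac{t_j^2}{n^{(j)}\pi_j}\sim\Delta_j:=\frac{t_jq_j}{\pi_j}\ge2^{-j}t_j^{1-\kappa'\varepsilon/(1+\varepsilon)},$$
again with a positive exponent. So the count, suitably centered and divided by $t_j$, converges to Poisson$(1)$.

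In both cases, convergence of types excludes a nondegenerate normal limit under any normalization.

To prove Remark 1, use windows of volume $n\sim\Delta_j^{1/2}/\pi_j$ instead, with radius $\pi_j$. Then $n\pi_j\to\infty$. Since $\kappa>2$, we have $t_j=o(n)$, and since $\Delta_j\le t_j$, we have $nq_j/t_j\to0$. The window contains a full cube of level $j$ with probability at least $cnq_j/t_j$. On that event, $f^1_{\mathbf n}(0)\ge t_j/(n\pi_j)$. Hence $Ef^1_{\mathbf n}(0)^2\ge c\Delta_j^{1/2}\to\infty$.

**Part B: collective distortions.** Fix an integer $k\ge\max(3,2b+1)$. For a large $t=L^N$, take $\pi=1/2$ in (i) and $\pi=(\log t)/t$ in (ii). Put $V=t\pi(1-\pi)$. For a configuration $y$ and a set $Q$ of $t$ sites, let
$$Z_Q=V^{-1/2}\sum_{\mathbf i\in Q}(\mathbf 1\{y_{\mathbf i}\le\pi\}-\pi).$$
Write $E_0$ for expectation when $y$ is a field $U$ of independent uniform variables.

*Step 1: a function almost invisible on small sets.* For large $t$ there is a 1-Lipschitz function $g$, with $|g|\le1/2$, such that
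$$E_0\,g(Z_Q)Z_Q^r=0\quad(0\le r<k),\qquad E_0\,g(Z_Q)Z_Q^k=c_2,$$
where $c_2>0$ does not depend on $t$. Indeed, choose smooth compactly supported functions $\phi_0,\dots,\phi_k$ that are biorthogonal to the monomials of degrees $0,\dots,k$ under $\mathcal N(0,1)$. The matrix $(E_0\phi_{r'}(Z_Q)Z_Q^r)$ tends to the identity, so a small linear combination of these functions works.

Let $\chi_{\mathbf i}$ be the standardized indicator of $\{y_{\mathbf i}\le\pi\}$, and expand
$$g(Z_Q)=\sum_{F\subset Q}\hat g(|F|)\prod_{\mathbf i\in F}\chi_{\mathbf i}.$$
The sum of the products with $|F|=d$ is a polynomial of degree $d$ in $Z_Q$. Hence $\hat g(d)=0$ for $d<k$. Changing one coordinate changes $g(Z_Q)$ by at most $V^{-1/2}$. Summing the conditional variances in each coordinate therefore gives $\sum_F|F|\hat g(|F|)^2\le1$.

Let $A,B\subset Q$ be disjoint, of sizes $v,w$, and put
$$\Delta=E_0(g(Z_Q)\mid y_{A\cup B})-E_0(g(Z_Q)\mid y_B).$$
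The proportion of $d$-subsets of $Q$ that lie in $A\cup B$ and meet $A$ is at most $d(v/t)((v+w)/t)^{d-1}$. Since $k-1\ge2b$,
$$\|\Delta\|_2\le(v/t)^{1/2}((v+w)/t)^b.$$
When $v=1$, $\Delta$ is $\chi_{\mathbf i}$ times an independent variable, so $\|\Delta\|_1\le2(V/t)^{1/2}\|\Delta\|_2$. In case (ii) we use this while adding the sites of $A$ one at a time. In both cases we obtain
$$\|\Delta\|_1\le2(\log t)^{1/2}(v/t)^{a'}((v+w)/t)^b.\tag{16}$$

*Step 2: a random rearrangement at one scale.* Let $Q=\{1,\dots,L\}^N$, and cut it into two equal halves $H,H'$ along the first coordinate. Put
$$Q'=(H+3L\mathbf e_1)\cup(H'+6L\mathbf e_1).$$
Mark sites independently with probability $1/t$. Keep a mark if there is no other within sup-distance $7L$. Each site is kept with the same probability $p_t\asymp1/t$, and the translates of $Q\cup Q'$ by kept sites are disjoint.

At each kept site $\mathbf z$, exchange the contents of $Q+\mathbf z$ and $Q'+\mathbf z$ by a fixed bijection, with probability $(g(Z_{Q'+\mathbf z})-g(Z_{Q+\mathbf z}))_+$. Call this operation $\Phi$. It commutes with translations and has range at most $CL$, both in its input and in its independent auxiliary variables.

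Given the marks, the field $\Phi U$ has independent restrictions to these translates, with densities
$$1+g(Z_{Q+\mathbf z})-g(Z_{Q'+\mathbf z}).\tag{17}$$
Elsewhere its values are independent and uniform. We record three consequences.

(a) We have $|E_0(g(Z_Q)\mid y_F)|\le|F\cap Q|V^{-1/2}$. So the density of $\Phi U$ on any finite set $F$ is at most $\exp(|F|V^{-1/2})$. On a cube of side $3L$ it is also at most $C$, because boundedly many translates meet that cube.

(b) For disjoint sets with $|A|\le|B|$,
$$\alpha_{\Phi U}(A,B)\le C(\log t)^{1/2}|A|^{a'}|B|^bt^{-a'-b}.\tag{18}$$
To see this, compare the law on $A\cup B$ with the product of the uniform law on $A$ and the true law on $B$. Given the marks, their $L^1$ distance is at most the sum of the bounds (16) over the translates of $Q$ and $Q'$. Since $a'+b\ge1$, Hölder's inequality gives
$$\sum_rv_r^{a'}(v_r+w_r)^b\le|A|^{a'}(|A|+|B|)^b,$$
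where $v_r,w_r$ count the sites of $A,B$ in the $r$th translate. Averaging over the marks proves (18).

(c) Under $\Phi U$, the variable $Z_Q$ has mean $0$, variance $1$, and moments of each order bounded in $t$. Moreover,
$$EZ_Q^k\ge E_0Z_Q^k+c.\tag{19}$$
Boundedness follows from (a). For the other claims, multiply out the densities (17). Each factor $g$ involves only products of at least $k$ of the $\chi_{\mathbf i}$, and different factors involve disjoint sites. Thus moments of order below $k$ are unchanged, and only single factors affect the $k$th moment. This gives
$$EZ_Q^k-E_0Z_Q^k=\frac{c_2p_t}{\binom tk}\sum_{\mathbf z}\left[\binom{|Q\cap(Q+\mathbf z)|}k-\binom{|Q\cap(Q'+\mathbf z)|}k\right].$$
The cube $Q$ never meets both pieces of $Q'+\mathbf z$. With $m_{\mathbf z}=|Q\cap(H+\mathbf z)|$ and $m'_{\mathbf z}=|Q\cap(H'+\mathbf z)|$, the sum therefore equals
$$\sum_{\mathbf z}\left[\binom{m_{\mathbf z}+m'_{\mathbf z}}k-\binom{m_{\mathbf z}}k-\binom{m'_{\mathbf z}}k\right].$$
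All terms are nonnegative, and those with $\|\mathbf z\|_\infty\le L/8$ are at least $ct^k$. This proves (19).

*Step 3: infinitely many scales.* Let $\Phi_j$ be independent operations of this kind at the scales $L_j$, with parameters $\pi_j,V_j$. Put
$$X^{[0]}=U,\qquad X^{[j]}=\Phi_1\cdots\Phi_jU,$$
so that the largest scale acts first. The composition has range at most $R_j=C(L_1+\dots+L_j)\asymp L_j$, with $R_0=0$. Set $t_0=1$ and $w_j=t_j+2t_j^{\kappa/b}$.

By (a), if $L_j$ is large enough, then on every set of at most $w_{j-1}$ sites the law of $X^{[j]}$ is at most $\exp(2^{-j}t_{j-1}^{-\kappa})$ times that of $X^{[j-1]}$. The finite-dimensional laws therefore converge in total variation to those of a stationary field $X$, and
$$d_{TV}(X_F,X_F^{[j]})\le t_j^{-\kappa}\qquad\text{if }|F|\le w_j.\tag{20}$$
All pair densities of $X$ are bounded by $\exp(1)$, so the local condition holds even with $\varepsilon=1$. The marginals are uniform. Indeed, a stationary rearrangement of bounded range changes the count of any Borel set in a large cube only by a boundary term, and so preserves the marginal law.

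*Step 4: mixing.* Let $|A|\le|B|$ and $D=\operatorname{dist}(A,B)$. Choose $j$ with $2R_{j-1}<D\le2R_j$, so that $t_j^{-\kappa}\le CD^{-\theta}$. If $|B|^b\ge t_j^\kappa$, then (3) is trivial.

Otherwise $|A\cup B|\le w_j$. By (20), we may replace $X$ by $X^{[j]}$ at a cost $Ct_j^{-\kappa}$. The $R_{j-1}$-neighborhoods of $A$ and $B$ are disjoint, and they carry independent auxiliary variables for $\Phi_1,\dots,\Phi_{j-1}$. Applying (18) to these neighborhoods gives
$$\alpha_{X^{[j]}}(A,B)\le C_j(\log t_j)^{1/2}|A|^{a'}|B|^bt_j^{-a'-b},$$
where $C_j$ does not depend on $L_j$. Since $\kappa<a'+b$, this is at most $|A|^a|B|^bt_j^{-\kappa}$ when $L_j$ is large enough. Hence (3) holds.

*Step 5: failure of normality.* Let $Q_j=\{1,\dots,L_j\}^N$, and count the values in $[0,\pi_j]$ on $Q_j$. The rearrangement $\Phi_1\cdots\Phi_{j-1}$ changes this count only through values that cross the boundary.

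For independent uniform input, the change is centered. It is a sum of at most $C_jL_j^{N-1}$ terms, each with second moment at most $\pi_j$, whose range of dependence does not involve $L_j$. Its variance is therefore at most $C_jL_j^{N-1}\pi_j$, which is $o(V_j)$ if $L_j$ grows fast enough. By the second bound in (a), the change is also $o_P(V_j^{1/2})$ for the input $\Phi_jU$.

Together with (20), this shows that $Z_{Q_j}$ has the same limit laws under $X$ as under $\Phi_jU$. By (c), a subsequence converges to a law with mean $0$ and variance $1$ whose $k$th moment is not that of $\mathcal N(0,1)$. By convergence of types, no normalization gives a nondegenerate normal limit.

For (i), take $Y_{\mathbf i}=\mathbf 1\{X_{\mathbf i}\le1/2\}-1/2$. For (ii), take $r_{\mathbf n}=\pi_j$ when $t_j\le n<t_{j+1}$, so that $r_{\mathbf n}\to0$ and $nr_{\mathbf n}\ge\log t_j\to\infty$. □
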